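# Optimally Sparse Networks for Exact Subspace Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized multitask learning under a subspace constraint relies on a block-sparse combination matrix that fixes the subspace and contracts its orthogonal complement. For consensus, expander graphs supply the sparsest such matrices. We determine the corresponding cost for arbitrary subspaces. For $K$ agents with $M$ parameters each, every subspace of dimension $P$ admits a symmetric combination matrix with mixing rate $\lambda$ that transmits $O(KP/\lambda^2)$ scalars per iteration. The bound does not depend on $M$, has no logarithmic factor, and requires no incoherence or genericity. A matching lower bound settles the worst-case cost, up to absolute constants, for all $K$, $M$, $P$ and $\lambda$. As a consequence, exact subspace diffusion attains the convergence guarantee of centralized projected stochastic gradient descent while agents send $O(P)$ scalars each on average.

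## 1. Introduction

Let $K\ge2$ agents hold models $w_k\in\mathbb R^M$ and risks $J_k(w_k)$, and write $w=\mathrm{col}\{w_k\}$. Subspace constrained multitask learning [1–4] seeks

$$
w^\star=\arg\min_{w}\ \mathcal J(w)\triangleq\sum_{k=1}^K J_k(w_k)\quad\text{subject to } w\in\mathcal R(\mathcal U). \tag{1}
$$

We take $\mathcal U=\mathrm{col}\{U_k\}\in\mathbb R^{KM\times P}$ to have orthonormal columns, with $1\le P<KM$. The projector onto its range is $\mathcal P_{\mathcal U}=\mathcal U\mathcal U^{\mathsf T}$. Consensus, bandlimited models and overlapping parameters are all special cases.

Wadehra, Nassif and Vlaski [1] solve (1) by exact subspace diffusion. With one local update per exchange, $\overline{\mathcal A}=\frac12(I+\mathcal A)$ and $\psi_0=w_0$, their recursion is

$$
\psi_i=w_{i-1}-\mu\widehat{\nabla\mathcal J}(w_{i-1}),\qquad 
w_i=\overline{\mathcal A}\,(w_{i-1}+\psi_i-\psi_{i-1}), \tag{2}
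$$

where $i$ indexes iterates of the whole network. All communication is encoded in a symmetric matrix $\mathcal A$ whose powers converge to $\mathcal P_{\mathcal U}$. It is noted in [1] that convex optimization finds such a matrix when the network is connected well enough.

We ask how much connectivity is enough. Since the weights in (2) are $M\times M$ transformations, a link may carry anywhere from one to $M$ scalars. The question is therefore: *if the network may be designed for the subspace, how many scalars must it carry per iteration to mix at a prescribed rate?*

## 2. Problem Formulation and Related Works

### 2.1. Network Model

For $0<\lambda<1$, call $\mathcal A$ **$\lambda$-admissible** if

$$
\mathcal A=\mathcal A^{\mathsf T},\qquad \mathcal A\,\mathcal U=\mathcal U,\qquad \|\mathcal A-\mathcal P_{\mathcal U}\|\le\lambda, \tag{3}
$$

where $\|\cdot\|$ is the spectral norm. These are the conditions of [1], with mixing rate at most $\lambda$. Agents $k\ne\ell$ are linked when the block $A_{k\ell}$ is nonzero. By a rank factorization, agent $k$ can form $A_{k\ell}\phi_\ell$ from $\operatorname{rank}A_{k\ell}$ linear measurements of a vector $\phi_\ell$ held by agent $\ell$. We define the **load** of agent $k$ and the **traffic** of the network as

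$$
\tau_k(\mathcal A)=\sum_{\ell\ne k}\operatorname{rank}A_{k\ell},\qquad \tau(\mathcal A)=\sum_k\tau_k(\mathcal A).
$$

The number of links is at most $\tau(\mathcal A)/2$, with equality when $M=1$. The dense choice $\mathcal A=\mathcal P_{\mathcal U}$ has traffic at most $K^2m$, where

$$
m\triangleq\min\{M,\,P,\,KM-P\},
$$

because its off-diagonal blocks are also, up to sign, blocks of $I-\mathcal P_{\mathcal U}$.

This model describes the single exchange in (2). It does not cover protocols with relays or a fusion center, or those that run consensus on the $P$ coordinates of $w$ in the basis $\mathcal U$.

### 2.2. Design of Combination Matrices

The works [2–4] compute $\mathcal A$ numerically for a given topology. Romero et al. [5] study the related problem of exact projection by graph filters for $M=1$, and give necessary conditions on the edge set. For consensus, Kar, Aldosari and Moura [6] advocate Ramanujan graphs, which achieve rate $\lambda$ with degree $O(\lambda^{-2})$. We know of no counterpart for general subspaces.

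### 2.3. Sparsification and Discrepancy

Batson, Spielman and Srivastava [7] obtained spectral sparsifiers of linear size. Building on Reis and Rothvoss [8], Lau, Wang and Zhou [9] showed how to preserve linear equations exactly while sparsifying. In the recent form due to Friedland [10], a positive semidefinite sum of rank $n$ can be reweighted to $r+O(n/\varepsilon^2)$ terms with relative error $\varepsilon$, while preserving $r$ equations. The condition $\mathcal A\mathcal U=\mathcal U$ consists of $KMP$ equations. This approach can thus afford exactness for bounded $M$, but its guarantee deteriorates as the local models grow.

One could instead split the agents into groups that each determine the subspace stably, as in the Kadison–Singer theorem [11]. For summands of rank $M$ and norm at most $\varepsilon$, Kathuria [12] obtains a splitting with discrepancy $O(\sqrt{\varepsilon\log 2M})$. This requires small summands and loses a logarithm. We avoid both issues by allowing groups to share low-rank parts of the summands.

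Our contributions are the following.

- We determine the worst-case traffic for all parameters (Theorems 1 and 3):
$$
\max_{\mathcal U}\ \min_{\mathcal A\ \lambda\text{-admissible}}\tau(\mathcal A)=\Theta\Big(\min\Big\{K^2m,\ \frac{KP}{\lambda^2}\Big\}\Big).
$$
- The main step is a decomposition of any positive semidefinite resolution of the identity along a binary tree. It places no condition on the ranks or norms of the summands (Lemma 3).
- A randomized variant bounds the load of every individual agent, at the price of one logarithm (Theorem 2).
- We deduce a convergence guarantee for (2) that is uniform over all subspaces (Corollary 1).

## 3. Algorithm Development

Put $X_k=U_k^{\mathsf T}U_k$, so that $\sum_kX_k=I_P$. We arrange these matrices into overlapping groups, each with a well-conditioned sum, and couple the groups through an expander. Enforcing local constraints along an expander is an idea from coding theory [13]. Here the groups and the expander must follow the same tree, so that shared parts are paid for only once.

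### 3.1. Tree Decompositions

For a string $a\in\{\pm1\}^T$, called a leaf, let $a|t$ be its prefix of length $t$. A **tree decomposition** of depth $T$ gives each agent an address $\omega_k\in\{\pm1\}^T$ and a splitting

$$
X_k=\sum_{t=0}^TF_{k,t},\qquad F_{k,t}\succeq0.
$$

For $v\in\{\pm1\}^t$, let $\mathcal K_v=\{k:\omega_k|t=v\}$. The part $F_{k,t}$ is shared by all leaves with prefix $\omega_k|t$. Accordingly, define

$$
G_{a,k}=\sum_{t:\ a|t=\omega_k|t}2^tF_{k,t},\qquad S_a=\sum_kG_{a,k},
$$

and note that $2^{-T}\sum_aG_{a,k}=X_k$. The decomposition is **balanced** if

$$
|\mathcal K_v|\le 2K2^{-t}\quad\text{and}\quad \tfrac12I\preceq S_a\preceq\tfrac32I \tag{4}
$$

for all $0\le t\le T$, all $v\in\{\pm1\}^t$ and all leaves $a$. Its cost is measured by

$$
\alpha_k=\sum_t2^{-t}\operatorname{rank}F_{k,t},\qquad 
n_a=\sum_t\sum_{k\in\mathcal K_{a|t}}\operatorname{rank}F_{k,t}.
$$

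### 3.2. An Expander Adapted to the Tree

We use repeated 2-lifts, as introduced for this purpose by Bilu and Linial [14]. Marcus, Spielman and Srivastava [15] proved that every $d$-regular bipartite graph, $d\ge3$, has a 2-lift whose new eigenvalues have modulus at most $2\sqrt{d-1}$.

Let $d=\min\{2^T,2^{\lceil\log_2(12/\lambda)\rceil}\}$, so that $d<24/\lambda$. Start from the complete bipartite graph whose sides are copies of $\{\pm1\}^{\log_2d}$. Lift repeatedly, naming the two copies of a vertex by appending a sign, until both sides are copies of $\{\pm1\}^T$. Identify one side with the leaves $a$, and denote vertices of the other side by $c$. Either the graph is complete or $4/d\le\lambda/3$. Hence, for vectors $y_a$ with $\sum_ay_a=0$,

$$
\sum_c\Big\|\frac1d\sum_{a\sim c}y_a\Big\|^2\le\frac\lambda3\sum_a\|y_a\|^2. \tag{5}
$$

Let $\Gamma(a)$ be the set of at most $d^2$ leaves that share a neighbor with $a$. Then

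$$
\text{the set }\{b|t:\ b\in\Gamma(a)\}\text{ depends only on }a|t. \tag{6}
$$

For $t\ge\log_2d$ this holds because truncation is a covering map. For smaller $t$ all prefixes occur.

---

**Algorithm 1: Network design.** Given a balanced tree decomposition and the graph above, form

$$
V_a=\mathrm{col}_k\{U_kX_k^{\dagger}G_{a,k}\},\qquad 
\overline V_c=\frac1d\sum_{a\sim c}V_a,\qquad \overline S_c=\frac1d\sum_{a\sim c}S_a,
$$

where $\dagger$ denotes the pseudoinverse. Return

$$
\mathcal A=2^{-T}\sum_c\overline V_c\,\overline S_c^{-1}\,\overline V_c^{\mathsf T}. \tag{7}
$$

---

**Lemma 1 (From decompositions to networks).** *The matrix (7) is $\lambda$-admissible, and*

$$
\tau(\mathcal A)\le4d^2K\sum_k\alpha_k,\qquad 
\tau_k(\mathcal A)\le d^2\big(2K\alpha_k+\max_an_a\big).
$$

*Proof. Exactness.* The range of $G_{a,k}$ lies in that of $X_k$, so $\mathcal U^{\mathsf T}V_a=S_a$. Since $U_kX_k^\dagger X_k=U_k$, we also have $2^{-T}\sum_aV_a=\mathcal U$. Thus $\overline V_c^{\mathsf T}\mathcal U=\overline S_c$, and $\mathcal A\mathcal U=2^{-T}\sum_c\overline V_c=\mathcal U$.

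*Mixing rate.* Let $x=\mathrm{col}\{x_k\}$ satisfy $\mathcal U^{\mathsf T}x=0$. Put $\xi_k=X_k^\dagger U_k^{\mathsf T}x_k$ and $y_a=V_a^{\mathsf T}x=\sum_kG_{a,k}\xi_k$. Then $\sum_ay_a=0$. Cauchy–Schwarz gives $\|y_a\|^2\le\|S_a\|\sum_k\xi_k^{\mathsf T}G_{a,k}\xi_k$, and therefore

$$
2^{-T}\sum_a\|y_a\|^2\le\tfrac32\sum_kx_k^{\mathsf T}U_kX_k^\dagger U_k^{\mathsf T}x_k\le\tfrac32\|x\|^2.
$$

By (5) and $0\prec\overline S_c^{-1}\preceq2I$, we obtain $0\le x^{\mathsf T}\mathcal Ax\le\lambda\|x\|^2$. This proves (3).

*Traffic.* Set $\mathcal L_{k,t}=\bigcup_{b\in\Gamma(\omega_k)}\mathcal K_{b|t}$. It has at most $2d^2K2^{-t}$ elements. By (6), $\ell\in\mathcal L_{k,t}$ if and only if $k\in\mathcal L_{\ell,t}$. Expanding (7) gives

$$
A_{k\ell}=\sum_{t,r}U_kX_k^\dagger F_{k,t}\,Z^{k\ell}_{tr}\,F_{\ell,r}X_\ell^\dagger U_\ell^{\mathsf T}
$$

for certain matrices $Z^{k\ell}_{tr}$. Such a matrix vanishes unless there are leaves $a$ and $b\in\Gamma(a)$ with $a|t=\omega_k|t$ and $b|r=\omega_\ell|r$. By (6), this forces $\ell\in\mathcal L_{k,\min(t,r)}$.

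For fixed $t$, the terms with $r\ge t$ share a left factor of rank at most $\operatorname{rank}F_{k,t}$. For fixed $r$, the terms with $t>r$ share a right factor of rank at most $\operatorname{rank}F_{\ell,r}$. Consequently,

$$
\operatorname{rank}A_{k\ell}\le\sum_{t:\ \ell\in\mathcal L_{k,t}}\big(\operatorname{rank}F_{k,t}+\operatorname{rank}F_{\ell,t}\big).
$$

Summing over $\ell$ gives at most $2d^2K\alpha_k+\sum_{b\in\Gamma(\omega_k)}n_b$. Summing over both indices and using symmetry gives the bound on $\tau$. ∎

## 4. Communication and Convergence Analysis

It remains to find balanced decompositions of low cost. Both of our constructions start by sorting eigenvalues by scale. Given $\theta>0$ and $T$, assign each positive eigenvalue $x$ of $X_k$ to the level

$$
s=\min\{T,\max\{0,\lfloor\log_2(\theta/x)\rfloor\}\}.
$$

This writes $X_k=\sum_{s=0}^TX_{k,s}$ with mutually orthogonal ranges, where

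$$
\begin{aligned}
&2^sX_{k,s}\preceq\theta I &&\text{for } s\ge1,\\
&\text{the nonzero eigenvalues of }2^sX_{k,s}\text{ exceed }\theta/2 &&\text{for } s<T.
\end{aligned} \tag{8}
$$

In particular,

$$
\sum_s2^{-s}\operatorname{rank}X_{k,s}\le\frac2\theta\operatorname{Tr}X_k+2^{-T}P. \tag{9}
$$

### 4.1. Total Traffic

We choose the addresses one sign at a time, tracking the inverse-trace barriers of [7]. As in [8], directions that endanger a barrier are excluded from a step. Here they are shared by both subtrees from then on. A reserve pays for the second-order terms, a device that also appears in [12]. The next lemma shows that the same reserve pays for the *rank* of the excluded directions.

**Lemma 2 (One step).** *Let $C_1,\dots,C_4\succ0$. Let finitely many weights $h_i\in(0,1]$ satisfy $\sum_ih_i\le14$. Suppose that $0\preceq Y_i\preceq2^{-16}h_i^5I$ and $|c_{ni}|\le5/4$, and put $D=\frac1{28}\sum_ih_iY_i$. Then there are splittings $Y_i=Y_i'+Y_i''$ with $Y_i',Y_i''\succeq0$, and a sign $\epsilon$, such that the four matrices*

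$$
C_n^{\rm new}=C_n+D+\epsilon\sum_ic_{ni}Y_i'
$$

*are positive definite and*

$$
\sum_n\operatorname{Tr}(C_n^{\rm new})^{-1}+2^{-14}\sum_i\operatorname{rank}Y_i''\le\sum_n\operatorname{Tr}C_n^{-1}.
$$

*Proof.* Put $R_n=(C_n+D)^{-1}$, $R=\sum_nR_n$ and $g=\sum_n\operatorname{Tr}(R_n^2D)$. Convexity of $C\mapsto\operatorname{Tr}C^{-1}$ gives

$$
\sum_n\operatorname{Tr}R_n+g\le\sum_n\operatorname{Tr}C_n^{-1}. \tag{10}
$$

We spend half of $g$ on the rank and half on the sign.

Let $\zeta=2^{-11}$. Let $\Pi_i$ be the spectral projector of $Y_i^{1/2}RY_i^{1/2}$ for eigenvalues above $\zeta h_i^2$. Set $Y_i''=Y_i^{1/2}\Pi_iY_i^{1/2}$ and $Y_i'=Y_i-Y_i''$. Then

$$
\operatorname{rank}Y_i''\le\frac{\operatorname{Tr}(RY_iRY_i)}{\zeta^2h_i^4}\le64\,h_i\operatorname{Tr}(R^2Y_i).
$$

Since $R^2\preceq4\sum_nR_n^2$, it follows that

$$
\sum_i\operatorname{rank}Y_i''\le64\cdot28\cdot4\,g\le2^{13}g. \tag{11}
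$$

The matrices $R^{1/2}Y_i'R^{1/2}$ and $(I-\Pi_i)Y_i^{1/2}RY_i^{1/2}(I-\Pi_i)$ have the same nonzero eigenvalues. Hence $Y_i'\preceq\zeta h_i^2R^{-1}\preceq\zeta h_i^2R_n^{-1}$. Define

$$
Z_{ni}=R_n^{1/2}Y_i'R_n^{1/2},\qquad Z_n=\sum_ic_{ni}Z_{ni}.
$$

Then $0\preceq Z_{ni}\preceq\zeta h_i^2I$, so $\|Z_n\|\le\frac54\cdot14\,\zeta<0.01$. Thus $C_n^{\rm new}=R_n^{-1/2}(I+\epsilon Z_n)R_n^{-1/2}$ is positive definite for either sign. Cauchy–Schwarz with weights $h_i$ gives

$$
Z_n^2\preceq14\cdot\tfrac{25}{16}\sum_ih_i^{-1}Z_{ni}^2
\preceq14\cdot\tfrac{25}{16}\,\zeta\sum_ih_iZ_{ni}
\preceq0.3\,R_n^{1/2}DR_n^{1/2}.
$$

The average of $\operatorname{Tr}(C_n^{\rm new})^{-1}$ over the two signs is therefore

$$
\operatorname{Tr}\big(R_n(I-Z_n^2)^{-1}\big)\le\operatorname{Tr}R_n+\tfrac12\operatorname{Tr}(R_n^2D).
$$

So one sign satisfies $\sum_n\operatorname{Tr}(C_n^{\rm new})^{-1}\le\sum_n\operatorname{Tr}R_n+g/2$. Combine this with (10) and (11). ∎

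**Lemma 3 (Balanced decomposition).** *Any $X_1,\dots,X_K\succeq0$ with sum $I_P$ have a balanced tree decomposition with $\sum_k\alpha_k\le2^{19}P$.*

*Proof.* Let $T=\lceil\log_2K\rceil$, and pad the family with zero matrices to $2^T$ members. These are discarded at the end. Use the levels (8) with $\theta=2^{-16}$. Put

$$
\eta=2^{-1/5},\qquad e_0=0,\qquad e_j=\frac1{28}\sum_{i=1}^j\eta^i.
$$

Since $\sum_{i\ge1}\eta^i<7$, we have $e_j<1/4$.

*The invariant.* At stage $t\in\{0,\dots,T\}$, the first $t$ signs of every address are fixed, and $|\mathcal K_v|=2^{T-t}$ for all $v\in\{\pm1\}^t$. The parts $F_{k,r}$ with $r<t$ are also fixed. There are residuals $0\preceq W_{k,s}\preceq X_{k,s}$, for $s\ge t$, with

$$
X_k=\sum_{r<t}F_{k,r}+\sum_{s\ge t}W_{k,s}.
$$

For $v\in\{\pm1\}^t$ and $\sigma=\pm1$, define

$$
\begin{aligned}
S_v&=\sum_{r<t}2^r\sum_{k\in\mathcal K_{v|r}}F_{k,r}+2^t\sum_{k\in\mathcal K_v}\sum_{s\ge t}W_{k,s},\\
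B_v^\sigma&=\tfrac12I+\sigma(S_v-I)-2^t\sum_{k\in\mathcal K_v}\sum_{s\ge t}e_{s-t}W_{k,s}.
\end{aligned}
$$

The last sum is the reserve. We maintain $B_v^\sigma\succ0$ and track

$$
\Phi_t=2^{-t}\sum_{v\in\{\pm1\}^t}\sum_\sigma\operatorname{Tr}(B_v^\sigma)^{-1}.
$$

At stage $0$, take $W_{k,s}=X_{k,s}$. Then $S_v=I$ and $B_v^\sigma\succeq\frac14I$, so $\Phi_0\le8P$.

*Passing from $t$ to $t+1$.* Fix $v\in\{\pm1\}^t$. For each $k\in\mathcal K_v$ we will choose the next sign $\epsilon_k$ and positive semidefinite splittings $W_{k,s}=W_{k,s}'+W_{k,s}''$ for $s>t$. The new residuals are the $W'_{k,s}$, and

$$
F_{k,t}=W_{k,t}+\sum_{s>t}W_{k,s}''. \tag{12}
$$

Agent $k$ belongs to the child $v\chi$, $\chi=\pm1$, with indicator $(1+\chi\epsilon_k)/2$. Write $j=s-t$, and let the following sums run over $k\in\mathcal K_v$ and $s>t$. Substitution gives $S_{v\chi}=S_v+2^t\chi\sum\epsilon_kW'_{k,s}$ and

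$$
B_{v\chi}^\sigma=B_v^\sigma+2^t\sum\Big[\frac{\eta^j}{28}W_{k,s}+\chi\epsilon_k(\sigma-e_{j-1})W_{k,s}'+e_{j-1}W_{k,s}''\Big]. \tag{13}
$$

Initialize four matrices $C_{\sigma,\chi}=B_v^\sigma$, and divide $\mathcal K_v$ into pairs. For each pair in turn, update the four matrices by Lemma 2 with the following data. The indices are $i=(k,s)$, with $k$ in the pair and $s>t$, and

$$
Y_i=2^tW_{k,s},\qquad h_i=\eta^j,\qquad c_{(\sigma,\chi),i}=\pm\chi(\sigma-e_{j-1}).
$$

The first agent of the pair takes the plus sign and receives $\epsilon_k=\epsilon$. The second takes the minus sign and receives $\epsilon_k=-\epsilon$. The splittings of the $Y_i$ define those of the $W_{k,s}$. The lemma applies because each $j$ occurs at most twice, and because (8) gives $Y_i\preceq\theta2^{-j}I=\theta h_i^5I$.

Each child receives half of $\mathcal K_v$. The last term in (13) is positive semidefinite, so after the final pair $B_{v\chi}^\sigma\succeq C_{\sigma,\chi}\succ0$. Summing the inequalities of Lemma 2 over all pairs and all $v$, and multiplying by $2^{-t-1}$, yields

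$$
\Phi_{t+1}+2^{-15}\,2^{-t}\sum_k\sum_{s>t}\operatorname{rank}W_{k,s}''\le\Phi_t. \tag{14}
$$

*Conclusion.* At stage $T$, set $F_{k,T}=W_{k,T}$. The matrices $S_a$ are now those of Section 3.1, and $B_a^\sigma=\frac12I+\sigma(S_a-I)\succ0$. Since $2^T\le2K$, condition (4) holds.

By (9), the terms $W_{k,t}\preceq X_{k,t}$ contribute at most $2^{17}P+P$ to $\sum_k\alpha_k$. By telescoping (14), the remaining terms of (12) contribute at most $2^{15}\Phi_0\le2^{18}P$. ∎

**Theorem 1 (Sparse networks for every subspace).** *For every $\mathcal U$ and every $0<\lambda<1$, there is a $\lambda$-admissible matrix with*

$$
\tau(\mathcal A)\le\min\{K^2m,\ 2^{31}KP/\lambda^2\}.
$$

*Proof.* Lemmas 1 and 3 give traffic at most $4(24/\lambda)^2\,2^{19}KP\le2^{31}KP/\lambda^2$. Take the better of this matrix and $\mathcal P_{\mathcal U}$. ∎

The constant has not been optimized, and the theorem should be read as a scaling law. The decomposition is deterministic and uses $O(K\log^2K)$ products, inversions and eigendecompositions of $P\times P$ matrices. The expander depends only on $K$ and $\lambda$, and we use only its existence.

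### 4.2. Individual Loads

Theorem 1 controls the average load. To control every load, we choose the addresses at random and shrink $\theta$ by a logarithm.

**Theorem 2 (Load of every agent).** *Let $\Lambda=\ln(8KP)$. For every $\mathcal U$ and $0<\lambda<1$, there is a $\lambda$-admissible matrix such that, for all $k$,*

$$
\tau_k(\mathcal A)\le2^{15}\,\Lambda\,\big(P+K\|U_k\|_F^2\big)/\lambda^2.
$$

*Proof.* Take $\theta=1/(10\Lambda)$, and let $T$ be the largest integer with $2^T\le\max\{1,K/(3\Lambda)\}$. Then $K2^{-T}\le6\Lambda$. Set $F_{k,t}=X_{k,t}$, and draw the addresses independently and uniformly. If $T=0$, condition (4) is immediate, so assume $T\ge1$.

Each $|\mathcal K_v|$ is binomial with mean at least $3\Lambda$. By Chernoff's bound, it exceeds twice its mean with probability at most $e^{-\Lambda}$.

For a fixed leaf $a$, the matrices $N_k=G_{a,k}-X_{k,0}$ are independent. By (8) and orthogonality of the levels, $0\preceq N_k\preceq\theta I$. Moreover, $S_a-I=\sum_k(N_k-\mathbb EN_k)$ and $\sum_k\mathbb EN_k^2\preceq\theta I$. The matrix Bernstein inequality [16] applies to independent centered symmetric $P\times P$ matrices whose norms, and the norm of whose total variance, are at most $\theta$. It gives

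$$
\Pr\{\|S_a-I\|\ge u\}\le2P\exp\Big(-\frac{u^2}{2\theta+2\theta u/3}\Big).
$$

For $u=1/2$ this is at most $2Pe^{-\Lambda}$. A union bound over at most $2K$ prefixes and $K$ leaves shows that (4) holds with probability at least $1/2$.

On that event, (8) and (9) give

$$
2K\alpha_k\le40\Lambda K\operatorname{Tr}X_k+12\Lambda P,\qquad 
n_a\le\frac2\theta\operatorname{Tr}S_a+P|\mathcal K_a|\le42\Lambda P.
$$

Apply Lemma 1, using $\operatorname{Tr}X_k=\|U_k\|_F^2$ and $54\cdot24^2<2^{15}$. ∎

The quantities $K\|U_k\|_F^2$ average to $P$. When they are comparable across agents, no agent acts as a hub: each exchanges $O(P\Lambda/\lambda^2)$ scalars.

### 4.3. Optimality

We first treat subspaces with basis $U_0\otimes I_q$, where $U_0\in\mathbb R^{K\times p}$.

**Lemma 4 (Product subspaces).** *Let $1\le p\le K-1$, $q\ge1$ and $0<\lambda<1$. There is a $U_0$ such that every $\lambda$-admissible matrix for $U_0\otimes I_q$ satisfies*

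$$
\tau(\mathcal A)\ge2^{-8}\min\{K^2q,\ Kpq/\lambda^2\}.
$$

*Proof. Case 1: $\lambda>1/2$ or $K<2p$.* It suffices to prove $\tau\ge Kpq$. Take the subspace of vectors $\mathrm{col}\{f(1),\dots,f(K)\}$, where $f$ is an $\mathbb R^q$-valued polynomial of degree below $p$. The matrix $L=I-\mathcal A$ is positive semidefinite, and its kernel is this subspace. No nonzero kernel vector is supported on a single agent, since $p\le K-1$. Hence $L_{kk}\succ0$.

Fix $k$. For $\ell\ne k$, factor $L_{k\ell}=G_\ell H_\ell$ with inner dimension $r_\ell=\operatorname{rank}A_{k\ell}$. Let $G$ be the block row of the $G_\ell$ and $H$ the block column of the $H_\ell$. The matrix $\Delta=\mathrm{diag}\{(\ell-k)I_{r_\ell}\}_{\ell\ne k}$ is invertible and has order $\tau_k$. Applying block row $k$ of $L$ to the polynomials $f(x)=(x-k)^jy$ gives

$$
GH=-L_{kk},\qquad G\Delta^jH=0\quad(1\le j<p).
$$

The matrix with blocks $(G\Delta^{-i})(\Delta^jH)$, for $0\le i,j<p$, is therefore block triangular with invertible diagonal blocks. It has rank $pq$ and factors through $\mathbb R^{\tau_k}$. Thus $\tau_k\ge pq$ for every $k$.

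*Case 2: $\lambda\le1/2$ and $K\ge2p$.* We use a trace argument, as in the elementary lower bound on the second eigenvalue of a regular graph. Let $h=\lfloor K/(2p)\rfloor\ge K/(4p)$. Let $Q$ be the orthogonal $p\times p$ discrete cosine transform, whose entries have modulus at most $\sqrt{2/p}$. Define

$$
U_\pm=(2h)^{-1/2}\,\mathrm{col}\{\mathbb 1_h\otimes I_p,\ \pm\mathbb 1_h\otimes Q,\ 0\}\in\mathbb R^{K\times p},
$$

and take $U_0=U_+$. Both matrices have orthonormal columns, and $U_+^{\mathsf T}U_-=0$. The matrix $N=U_+U_+^{\mathsf T}-U_-U_-^{\mathsf T}$ has zero diagonal and entries of modulus at most $h^{-1}\sqrt{2/p}$. Using (3), the inequality $|\operatorname{Tr}B|\le\sqrt{\operatorname{rank}B}\,\|B\|_F$, and Cauchy–Schwarz,

$$
\frac{pq}2\le\operatorname{Tr}\big(\mathcal A(N\otimes I_q)\big)
\le\frac{\sqrt{2/p}}h\sum_{k\ne\ell}|\operatorname{Tr}A_{k\ell}|
\le\frac{\sqrt{2/p}}h\sqrt{\tau}\,\|\mathcal A\|_F.
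$$

Condition (3) also gives $\|\mathcal A\|_F^2\le q(p+\lambda^2K)$. Hence

$$
\tau\ge\frac{pqK^2}{128(p+\lambda^2K)}\ge2^{-8}\min\{K^2q,\ Kpq/\lambda^2\}.\qquad∎
$$

**Theorem 3 (Matching lower bound).** *For all $K\ge2$, $M\ge1$, $1\le P<KM$ and $0<\lambda<1$, there is a subspace of dimension $P$ for which every $\lambda$-admissible matrix satisfies*

$$
\tau(\mathcal A)\ge2^{-10}\min\{K^2m,\ KP/\lambda^2\}.
$$

*Proof.* Write $P=p_0M+r$ with $0\le r<M$. Consider the pairs $(p,q)=(p_0,M-r)$ and $(p,q)=(p_0+1,r)$. Choose the second if $p_0=0$, the first if $p_0=K-1$, and otherwise one with $q\ge M/2$. In each case,

$$
1\le p\le K-1,\qquad q\ge\frac m2,\qquad pq\ge\frac14\min\{P,Km\},\qquad 0\le P-pq\le K(M-q).
$$

Place the subspace of Lemma 4 on the first $q$ coordinates of the agents. Take its direct sum with any subspace of dimension $P-pq$ on the remaining coordinates. If $\mathcal A$ is $\lambda$-admissible for the sum, its principal submatrix on the first set of coordinates is $\lambda$-admissible for the first summand and has no more traffic. Lemma 4 gives the claim. ∎

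### 4.4. Performance

We return to recursion (2), under the usual conditions.

**Assumption 1 (Risks and gradient noise).** *Each $J_k$ is $\nu$-strongly convex with $\delta$-Lipschitz gradient. Given the past, the error $\widehat{\nabla\mathcal J}(w_{i-1})-\nabla\mathcal J(w_{i-1})$ has mean zero and second moment at most $\beta^2\|w_{i-1}-w^\star\|^2+\sigma_s^2$.*

Let $\mu\le1/\delta$ satisfy $\gamma\triangleq(1-\mu\nu)^2+\mu^2\beta^2<1$. The standard bound on the mean-squared deviation of centralized projected stochastic gradient descent is $\gamma^i\|w_0-w^\star\|^2+\mu^2\sigma_s^2/(1-\gamma)$.

**Corollary 1 (Centralized rate with $O(KP)$ traffic).** *For every $\mathcal U$, there is a combination matrix with traffic $O(KP)$ such that, under Assumption 1 and with $\bar\gamma=\max\{\gamma,3/4\}$, recursion (2) satisfies*

$$
\mathbb E\|w_i-w^\star\|^2\le\bar\gamma^{\,i}\big(\|w_0-w^\star\|^2+3\mu^2\|\nabla\mathcal J(w^\star)\|^2\big)+\frac{\mu^2\sigma_s^2}{1-\bar\gamma}.
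$$

*Proof.* Apply Theorem 1 with $\lambda=1/2$. The rest is a standard primal-dual Lyapunov argument; compare [17] for consensus. Put

$$
\tilde w_i=w_i-w^\star,\qquad \tilde\psi_i=\psi_i-w^\star+\mu\nabla\mathcal J(w^\star),\qquad z_i=\tilde\psi_i-\tilde w_i.
$$

Then (2) reads

$$
\tilde w_i=\overline{\mathcal A}(\tilde\psi_i-z_{i-1}),\qquad z_i=(I-\overline{\mathcal A})\tilde\psi_i+\overline{\mathcal A}z_{i-1}.
$$

By optimality, $z_0=\mu\nabla\mathcal J(w^\star)$ lies in $\mathcal R(\mathcal U)^\perp$, and hence so does every $z_i$. On that space $\overline{\mathcal A}$ has eigenvalues $a\in[1/4,3/4]$, so $\Omega=\overline{\mathcal A}(I-\overline{\mathcal A})^{-1}$ satisfies $0\prec\Omega\preceq3I$. The coordinates along each eigenvector obey

$$
\tilde w_i^2+\tfrac a{1-a}z_i^2=a\big(\tilde\psi_i^2+\tfrac a{1-a}z_{i-1}^2\big).
$$

The components of $\tilde w_i$ and $\tilde\psi_i$ in $\mathcal R(\mathcal U)$ agree. Therefore

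$$
\|\tilde w_i\|^2+z_i^{\mathsf T}\Omega z_i\le\|\tilde\psi_i\|^2+\tfrac34z_{i-1}^{\mathsf T}\Omega z_{i-1}.
$$

Assumption 1 gives $\mathbb E\|\tilde\psi_i\|^2\le\gamma\,\mathbb E\|\tilde w_{i-1}\|^2+\mu^2\sigma_s^2$. Take expectations and iterate. ∎

Whenever $\mu\nu\le1/8$, we have $\bar\gamma=\gamma$. The rate and the noise term then coincide with those of the centralized bound.

## 5. Conclusion

The worst-case communication of a symmetric subspace diffusion step is $\Theta(\min\{K^2m,KP/\lambda^2\})$ scalars. Up to a constant, no constraint of dimension $P$ costs more than consensus on $P$ variables over a Ramanujan graph, whatever the size of the local models. Two questions remain open: whether the logarithm in the individual loads of Theorem 2 can be removed, and what the best constant in Theorem 1 is.
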